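# Least-Squares Neural Network (LSNN) Method for Linear Advection-Reaction Equation: The Exact Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu proved an a priori estimate for the least-squares ReLU neural network (LSNN) method applied to advection-reaction problems in $\mathbb R^d$ with a discontinuity interface. Their estimate uses depth $\lceil\log_2(d+1)\rceil+1$, assumes a constant jump, and leaves the number of neurons unspecified.

This paper determines the order of convergence. If the interface and the two pieces of the solution are sufficiently smooth, the graph-norm error of the method with depth $L\ge3$ and $n$ neurons is $O(n^{-(L-1)/2})$, in every dimension and for variable jumps. Conversely, if the interface is curved in the direction of a smooth flow at one point where the solution jumps, every network of depth $L\ge2$ has error at least $c\,n^{-(L-1)/2}$. The weights are unrestricted, and the bounds match without logarithmic factors.

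## 1. Introduction

On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, we consider the problem
$$
u_\beta+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-. \tag{1.1}
$$
Here $u_\beta=\beta\cdot\nabla u$, the coefficients $\beta$ and $\gamma$ are continuous on $\bar\Omega$, and $f,g$ are square integrable. The inflow boundary $\Gamma_-$ is the part of $\partial\Omega$ where the outward normal $\mathbf n$ satisfies $\beta\cdot\mathbf n<0$. A jump of $g$ travels along streamlines and produces an interface $I$. Errors are measured in the graph norm
$$
\|v\|_\beta=\big(\|v\|_{L^2(\Omega)}^2+\|v_\beta\|_{L^2(\Omega)}^2\big)^{1/2}.
$$

The LSNN method of Cai, Chen, and Liu [2] minimizes the residual of (1.1) over the set $\mathcal M(L,n)$ of ReLU neural network (NN) functions with depth $L$ and $n$ neurons. Suppose that $u$ is the sum of a continuous function $\hat u$ and a step function with values $\alpha_1,\alpha_2$. Cai, Choi, and Liu [3, Theorem 4.4] showed that, for $L=\lceil\log_2(d+1)\rceil+1$ and large $n$,
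$$
\|u-u_N\|_\beta\le C\Big(|\alpha_1-\alpha_2|\sqrt\varepsilon+\inf_{v\in\mathcal M(L,n-\hat n)}\|\hat u-v\|_\beta\Big). \tag{1.2}
$$
The unspecified number $\hat n$ is the cost of a transition layer of width $\varepsilon$. The same authors later treated non-constant jumps at this depth [4], and approximated piecewise constant functions in Lebesgue norms with three layers [5]. To our knowledge, the order of the graph-norm error in terms of $n$ has not been determined for curved interfaces.

We prove (Theorem 4.5) that, for a piecewise smooth solution with a smooth curved interface,
$$
\|u-u_N\|_\beta\asymp n^{-(L-1)/2}\qquad\text{for every }d\ge2\text{ and }L\ge3. \tag{1.3}
$$
Thus the accuracy $\sqrt\varepsilon$ in (1.2) costs exactly of order $\varepsilon^{-1/(L-1)}$ neurons, including the cost of the continuous part and of a variable jump.

The proof has two parts. The first is a construction. In $L^2$ approximation of piecewise smooth functions, as studied by Petersen and Voigtlaender [10], a transition layer can be arbitrarily thin. In the graph norm, a thin layer magnifies any misalignment with $\beta$. Applying a ramp to an approximate level set function then yields only $n^{-(L-2)/2}$ (Remark 4.6). We make the last hidden layer form the transition and correct the misalignment at the same time.

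The second part is an inverse inequality. Where a network is affine, its derivative along a curved streamline controls its derivative across the interface. We carry this control through the hidden layers, although the affine pieces may be arbitrarily thin.

Other work concerns different norms or trial functions. Laakmann and Petersen [9] obtain approximation rates for parametric transport equations. Cao, Li, and Li [7] prove $L^1$ rates for an entropy-based tanh network method for conservation laws. Zhang [14] builds least-squares methods on neural classes that contain discontinuous fields.

Several of our tools have known origins. Fourier expansions in network approximation go back to Barron [1] and were used for high-order rates by Siegel and Xu [11]. Expressing interpolation errors through sawtooth functions is an idea of Yarotsky [13]. The expansion in Lemma 2.3 is of the ridgelet type of Candès [6]. The layerwise count of pieces follows Telgarsky [12], and Lemma 4.4 uses a variant of F. Riesz's rising sun construction.

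Section 2 contains approximation lemmas, and Section 3 recalls the method. Section 4 proves (1.3). Section 5 applies it to the test problems of [3].

## 2. ReLU NN functions

Write $\sigma(t)=\max\{0,t\}$ and $\langle t\rangle=1+|t|$. The set $\mathcal M(L,n)$ consists of the scalar functions $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where the $A_j$ are affine and the
$$k=L-1$$
hidden layers have $n\ge k$ neurons in total. It increases with $n$. Constants never depend on $n$.

A *chain* is a finite sequence $\mathcal F_0\subset\mathcal F_1\subset\cdots$ of spaces of real functions on $\Omega$. Here $\mathcal F_0$ consists of the affine functions, and $\mathcal F_{j+1}$ is spanned by $\mathcal F_j$ and at most $Cn$ functions $\sigma(t)$ with $t\in\mathcal F_j$. Since $t=\sigma(t)-\sigma(-t)$, we have $\mathcal F_k\subset\mathcal M(k+1,C'n)$. A fixed number of chains can be merged by adding their spaces.

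For $t\in\mathcal F_j$ and $\rho\ge1$, put $\Lambda_j(t)=1+\|t\|_\infty+n^{-j}\|\nabla t\|_\infty$ and
$$
[Q]_{j,\rho}=\inf\Big\{\sum_\mu|a_\mu|^{1/\rho}\Lambda_j(t_\mu):\ Q=\sum_\mu a_\mu e^{it_\mu},\ a_\mu\in\mathbb C,\ t_\mu\in\mathcal F_j\Big\},
$$
where the sums are countable. This quantity is subadditive, submultiplicative, and homogeneous of degree $1/\rho$. Moreover, $[\operatorname{Re}Q]_{j,\rho}\le2[Q]_{j,\rho}$ and
$$
\|Q\|_\infty+n^{-j}\|\nabla Q\|_\infty\le[Q]_{j,\rho}^\rho. \tag{2.1}
$$
The first lemma approximates a smooth function with a remainder that the next layer can use.

**Lemma 2.1.** *Let $j\ge0$, $\rho\ge1$, and let $\psi\in C^r(\mathbb R^d)$ be real, with an integer $r>(\rho+2j)(d+1)$. There is a chain such that*
$$
\psi=\tilde\psi+n^{-2j}Q\ \text{ on }\Omega,\qquad\tilde\psi\in\mathcal F_j,\qquad[Q]_{j,\rho}+[\tilde\psi]_{j,\rho}\le C.
$$

*Proof.* Cut off $\psi$ outside $\Omega$ and expand it in a Fourier series on a large cube. The coefficients are $O(\langle\nu\rangle^{-r})$, and $\sum_{\nu\in\mathbb Z^d}\langle\nu\rangle^{1-r/\rho}<\infty$. Hence $[\psi]_{j,\rho}\le C$. This settles $j=0$, with $\tilde\psi=0$, and shows that in general only $Q$ needs to be estimated.

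For the induction step, suppose that $Q=\sum a_\mu e^{it_\mu}$ is real, with $a_\mu\ne0$ and
$$\sum_\mu|a_\mu|^{1/(\rho+2)}\Lambda_j(t_\mu)\le C.$$
Set $h_\mu=n^{-1}|a_\mu|^{-1/(\rho+2)}$. We construct $\mathcal F_{j+1}$ so that
$$
e^{it_\mu}=p_\mu+h_\mu^2R_\mu,\qquad p_\mu\in\mathcal F_{j+1}+i\mathcal F_{j+1},\qquad[R_\mu]_{j+1,\rho}\le C\Lambda_j(t_\mu). \tag{2.2}
$$
If $h_\mu>1$, take $p_\mu=0$. For each of the finitely many other indices, drop the subscript and adjoin the functions $\sigma(t-lh)$ with $l\in\mathbb Z$ and $|lh|\le\|t\|_\infty$. Their total number is at most $\sum_\mu2\Lambda_j(t_\mu)/h_\mu\le Cn$. Every continuous piecewise linear function of $t$ with nodes in $h\mathbb Z$ is now available.

Let $p$ be the interpolant of $e^{it}$ at these nodes. Where $t=(l+\tau)h$ with $0\le\tau\le1$,
$$
e^{it}-p=e^{it}\big(1-(1-\tau)e^{-ih\tau}-\tau e^{ih(1-\tau)}\big)=h^2e^{it}(1-\tau)S_h(\tau).
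$$
The function $S_h(\tau)$ is entire in $(h,\tau)$, and $S_h(0)=0$. For $b\in\mathbb Z/3\mathbb Z$, let $T_b$ be the piecewise linear function of $t$ that equals $1$ at the nodes $lh$ with $l\equiv b$ and $0$ at the other nodes. On the interval considered, $(T_l,T_{l+1},T_{l+2})=(1-\tau,\tau,0)$. Consequently
$$
R=e^{it}\sum_bT_b\,S_h(T_{b+1}).
$$
We have $|\nabla T_b|\le n^j\Lambda_j(t)/h\le Cn^{j+1}$, so $\Lambda_{j+1}(T_b)\le C$. Fourier expansion of smooth cutoffs of $\tau$ and $S_h(\tau)$ gives $[T_b]_{j+1,\rho}+[S_h(T_b)]_{j+1,\rho}\le C$, uniformly for $h\le1$. Submultiplicativity proves (2.2).

It follows that $Q=\operatorname{Re}\sum a_\mu p_\mu+n^{-2}Q'$ with $Q'=\operatorname{Re}\sum n^2h_\mu^2a_\mu R_\mu$. Since $(n^2h_\mu^2|a_\mu|)^{1/\rho}=|a_\mu|^{1/(\rho+2)}$, we obtain $[Q']_{j+1,\rho}\le C$. Thus the statement for $(j,\rho+2)$ implies the statement for $(j+1,\rho)$. ∎

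We shall distribute $N\ge0$ neurons over a series as follows. If $B_\mu\ge0$ and $0<\Theta=\sum B_\mu^{1/2}<\infty$, the integers $N_\mu=\lfloor NB_\mu^{1/2}/\Theta\rfloor$ satisfy
$$
\sum_\mu N_\mu\le N,\qquad\sum_\mu\frac{B_\mu}{N_\mu+1}\le\frac{2\Theta^2}{N+1}. \tag{2.3}
$$
In the next two lemmas, functions and output coefficients may be complex.

**Lemma 2.2.** *Let $\psi$ be continuous on $\mathbb R$ and $C^2$ on each side of $0$, with $|\psi^{(l)}(\tau)|\le A\langle\tau\rangle^{-4}$ for $l=0,1,2$. For each integer $N\ge0$, some linear combination $\psi_N$ of at most $N$ translates of $\sigma$ satisfies*
$$
|\psi-\psi_N|+|\psi'-\psi_N'|\le CA(N+1)^{-1}\langle\tau\rangle^{-2}\quad\text{a.e.}
$$

*Proof.* For $N\le2$, take zero. Otherwise let $m=\lfloor(N+1)/2\rfloor$ and use the nodes $\pm\tau_l$, where $\tau_l=l/(m-l)$ and $0\le l<m$. They satisfy
$$\langle\tau_{l+1}\rangle\le2\langle\tau_l\rangle,\qquad\tau_{l+1}-\tau_l=\langle\tau_l\rangle\langle\tau_{l+1}\rangle/m.$$
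Hence the piecewise linear interpolant has the required error between the extreme nodes. Replace its two extreme values by zero. This changes values and slopes by $O(Am^{-4})$ on the two outer intervals, where $\langle\tau\rangle\le m$. Extend by zero to $\langle\tau\rangle\ge m$, where the estimate follows from the decay of $\psi$. The result has compact support and at most $2m-1\le N$ breakpoints. ∎

**Lemma 2.3.** *Let $F(z,w)$ be smooth on $\mathbb R\times[-2,2]$, with*
$$\|F\|_*=\max_{a+b\le9}\sup\langle z\rangle^6|\partial_z^a\partial_w^bF|<\infty.$$
*For each $N\ge0$, there is a linear combination $F_N$ of at most $N$ ReLUs of affine functions such that $e=F-F_N$ satisfies*
$$
|e|+|\partial_we|+\langle z\rangle|\partial_ze|\le C\|F\|_*(N+1)^{-1}\langle z\rangle^{-3/4}\quad\text{a.e. on }\mathbb R\times[-1,1].
$$

*Proof.* Normalize $\|F\|_*=1$. Multiply $F$ by a cutoff in $w$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. The derivatives of order at most four of the Fourier transform $\hat F(\xi,\omega)$ are then $O((1+|\xi|+|\omega|)^{-9})$.

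Choose a smooth $\chi$, supported in $1/2\le|\eta|\le2$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi\ne0$. Insert this partition in the inversion formula in $z$, and substitute $\xi=2^j\eta$. For fixed $\eta$, periodize in $w$ with period $2\pi/|\eta|>3$, which does not change the values for $|w|\le1$. The Fourier series in $w$ gives
$$
F(z,w)=\sum_{j,\nu\in\mathbb Z}\psi_{j\nu}(2^jz+\nu w),\qquad
\psi_{j\nu}(\tau)=\frac{2^j}{4\pi^2}\int\chi(\eta)|\eta|\hat F(2^j\eta,\nu\eta)e^{i\eta\tau}\,d\eta.
$$
Put $D=1+2^j+|\nu|$. Four integrations by parts show that
$$|\psi_{j\nu}^{(l)}(\tau)|\le C2^jD^{-5}\langle\tau\rangle^{-4},\qquad l=0,1,2.$$
In particular, the series converges in $C^1$.

Approximate $\psi_{j\nu}$ by Lemma 2.2 with $N_{j\nu}$ neurons. For $\tau=2^jz+\nu w$, the number $K=1+|\nu|+2^j\langle z\rangle$ is at most $2D\langle\tau\rangle$. Therefore
$$K\langle\tau\rangle^{-2}\le4D^2/K\le4D^2(2^j\langle z\rangle)^{-3/4}.$$
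The contribution of this term to the left side of the assertion is thus at most
$$
CB_{j\nu}(N_{j\nu}+1)^{-1}\langle z\rangle^{-3/4},\qquad B_{j\nu}=2^{j/4}D^{-3}.
$$
Finally, $\sum B_{j\nu}^{1/2}\le C\sum_j2^{j/8}(1+2^j)^{-1/2}<\infty$, and (2.3) applies. ∎

If $z,w$ are locally Lipschitz functions on $\Omega$ with $|w|\le1$, the composite error $E=e(z,w)$ satisfies
$$
|E|+|E_\beta|\le\frac{C\|F\|_*}{N+1}\langle z\rangle^{-3/4}\Big(1+|w_\beta|+\frac{|z_\beta|}{\langle z\rangle}\Big)\quad\text{a.e.} \tag{2.4}
$$
Indeed, the continuous majorants in Lemma 2.3 also bound the limiting difference quotients of $e$ on its breaking lines.

## 3. The LSNN method

Let $V_\beta=\{v\in L^2(\Omega):v_\beta\in L^2(\Omega)\}$, and let $u\in V_\beta$ solve (1.1). The least-squares functional is
$$
\mathcal L(v;\mathbf f)=\|v_\beta+\gamma v-f\|_{L^2(\Omega)}^2+\int_{\Gamma_-}|\beta\cdot\mathbf n|(v-g)^2,\qquad\mathbf f=(f,g).
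$$
Statements about the method are made under the norm equivalence on which [2, 3] rely:
$$
\alpha\|v\|_\beta^2\le\mathcal L(v;\mathbf0)\le M\|v\|_\beta^2\qquad(v\in V_\beta), \tag{3.1}
$$
with $\alpha,M>0$. Our bounds on the best approximation error do not use (3.1).

A minimizer in $\mathcal M(L,n)$ need not exist. We call $u_N\in\mathcal M(L,n)$ an *LSNN approximation* if $\mathcal L(u_N;\mathbf f)$ exceeds the infimum by at most $n^{-(L-1)}$. Every minimizer qualifies. Since $\mathcal L(v;\mathbf f)=\mathcal L(u-v;\mathbf0)$, the usual argument [2] gives
$$
\alpha\|u-u_N\|_\beta^2\le M\inf_{v\in\mathcal M(L,n)}\|u-v\|_\beta^2+n^{-(L-1)}. \tag{3.2}
$$

## 4. Error estimates

We assume the following throughout this section.

**(A1)** There are $\phi,u_1,u_2\in C^r(\mathbb R^d)$, with an integer $r\ge2$, such that $u=u_1$ where $\phi<0$ and $u=u_2$ where $\phi>0$. Also, $\nabla\phi\ne0$ on $\bar\Omega\cap\{\phi=0\}$.

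**(A2)** $|\beta\cdot\nabla\phi|\le C|\phi|$ in $\Omega$.

The interface is $I=\Omega\cap\{\phi=0\}$. Condition (A2) expresses that $I$ consists of streamlines. It holds if, near $\bar\Omega$, the field $\beta$ is Lipschitz and tangent to $\{\phi=0\}$. The lower bound needs one more condition, which is local.

**(A3)** There is a point $x_0\in I$, near which $\beta$ is smooth, such that
$$u_1(x_0)\ne u_2(x_0),\qquad\beta(x_0)^T\nabla^2\phi(x_0)\beta(x_0)\ne0.$$

The last condition says that the normal curvature of $I$ in the direction $\beta(x_0)$ is nonzero.

### 4.1. Approximation of the solution

**Lemma 4.1.** *Let $k\ge2$ and $r>(2k+7)(d+1)$. For each $n\ge1$, there is $v\in\mathcal M(k+1,Cn)$ with $\|u-v\|_\beta\le Cn^{-k/2}$.*

*Proof.* Put $\varepsilon=n^{-k}$, $\eta=n^{2-k}\le1$, and $J=u_2-u_1$. Apply Lemma 2.1 with $j=k-1$ and $\rho=9$ to $\phi,u_1,J$, and merge the chains. With (2.1), this gives $\tilde\phi,\tilde u_1,\tilde J\in\mathcal F_{k-1}$ such that
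$$
\phi=\tilde\phi+n^{-2(k-1)}Q,\qquad[Q]_{k-1,9}+[\tilde J]_{k-1,9}\le C,
$$
$$
\|u_1-\tilde u_1\|_{W^{1,\infty}}+\|J-\tilde J\|_{W^{1,\infty}}\le Cn^{1-k}.
$$
Set $z=\tilde\phi/\varepsilon\in\mathcal F_{k-1}$ and $y=\phi/\varepsilon=z+\eta Q$. By (A2) and (2.1),
$$
\langle z\rangle\asymp\langle y\rangle,\qquad|y_\beta|\le C|y|,\qquad|z_\beta|\le C(|y|+\eta n^{k-1})\le Cn\langle z\rangle. \tag{4.1}
$$

Let $G$ be the standard Gaussian distribution function, and put $u_*=\tilde u_1+G(y)\tilde J$. By (4.1) and the Gaussian tails,
$$
|u-u_*|+|(u-u_*)_\beta|\le C\big(n^{1-k}+\langle y\rangle^{-3/4}\big)\quad\text{a.e.} \tag{4.2}
$$
As $G$ is entire,
$$
G(y)\tilde J=G(z)\tilde J+\sum_{p\ge1}\frac{\eta^p}{p!}G^{(p)}(z)Q^p\tilde J. \tag{4.3}
$$
We approximate each of the two parts of (4.3) with $O(n)$ neurons in layer $k$, with an error $E$ satisfying
$$
|E|+|E_\beta|\le C\langle z\rangle^{-3/4}. \tag{4.4}
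$$

*The leading term.* Let $P(z)=\int_{-\infty}^zG$, and fix a constant $\Lambda\ge1+\|\tilde J\|_\infty$. Taylor's formula gives
$$
G(z)\tilde J=P(z+\tilde J)-P(z)+F_0(z,\tilde J/\Lambda),
$$
$$
F_0(z,w)=-\Lambda^2w^2\int_0^1(1-\theta)G'(z+\theta\Lambda w)\,d\theta.
$$
The function $P-\sigma$ satisfies the hypothesis of Lemma 2.2, and $\|F_0\|_*\le C$. Apply Lemmas 2.2 and 2.3 with $N=n$. Since $\tilde J$ and $\tilde J_\beta$ are bounded, (4.1) and (2.4) give (4.4).

*The correction.* For $p\ge1$, submultiplicativity provides expansions
$$
Q^p\tilde J=\sum_\mu a_{p\mu}e^{it_{p\mu}},\qquad\sum_\mu|a_{p\mu}|^{1/9}\Lambda_{p\mu}\le C^p,\qquad\Lambda_{p\mu}=\Lambda_{k-1}(t_{p\mu}).
$$
The series in (4.3) becomes $\sum_{p,\mu}F_{p\mu}(z,w_{p\mu})$, where
$$
F_{p\mu}(z,w)=\frac{\eta^pa_{p\mu}}{p!}G^{(p)}(z)e^{i\Lambda_{p\mu}w},\qquad w_{p\mu}=\frac{t_{p\mu}}{\Lambda_{p\mu}}\in\mathcal F_{k-1}.
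$$
Here $|w_{p\mu}|\le1$ and $|\nabla w_{p\mu}|\le n^{k-1}$.

The entire function $G'$ has Gaussian decay in each horizontal strip. By Cauchy's estimates on discs of arbitrary fixed radius, the numbers
$$b_p=\frac1{p!}\max_{0\le l\le9}\sup_z\langle z\rangle^6|G^{(p+l)}(z)|$$
decay faster than every geometric sequence. Hence
$$
\sum_{p,\mu}\|F_{p\mu}\|_*^{1/2}\le\eta^{1/2}\sum_pb_p^{1/2}\sum_\mu\big(|a_{p\mu}|^{1/9}\Lambda_{p\mu}\big)^{9/2}\le C\eta^{1/2}.
$$
In particular, the series may be differentiated termwise. Apply Lemma 2.3 to each term, distributing $n$ neurons by (2.3). By (2.4) and (4.1), the total error satisfies
$$
|E|+|E_\beta|\le C\frac\eta n\big(n+n^{k-1}\big)\langle z\rangle^{-3/4}\le C\langle z\rangle^{-3/4}.
$$

Adding the approximations and $\tilde u_1$, and taking the real part, gives $v\in\mathcal F_k$ for which (4.2) holds with $v$ in place of $u_*$. By (A1), the set $\Omega\cap\{|\phi|\le t\}$ has volume at most $Ct$. A dyadic summation therefore gives $\int_\Omega\langle\phi/\varepsilon\rangle^{-3/2}\le C\varepsilon$. Since $k\ge2$,
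$$\|u-v\|_\beta\le C(n^{1-k}+\sqrt\varepsilon)\le Cn^{-k/2}.\qquad∎$$

### 4.2. An inverse inequality

In this subsection $k\ge1$, (A3) holds, and $v\in\mathcal M(k+1,n)$ is arbitrary.

**Coordinates.** The tangent space of $I$ at $x_0$ has a basis, beginning with $\beta(x_0)$, on each member of which the quadratic form $\nabla^2\phi(x_0)$ is nonzero. An affine change of variables preserves $\mathcal M(k+1,n)$ and multiplies the graph norm by a constant. We may thus assume that $x_0=0$, $\beta(0)=e_1$, and locally $\{\phi>0\}=\{x_d>h(x')\}$, where
$$h(0)=0,\qquad\nabla h(0)=0,\qquad\partial_i^2h(0)\ne0\quad(i<d).$$

Put $Y(x',y)=(x',h(x')+y)$. For $\zeta\in\mathbb R^{d-2}$, let $X(s,\zeta,y)$ be the point reached from $Y((0,\zeta),y)$ by following $\beta$ for time $s$. When $d=2$, the variable $\zeta$ is absent. Both maps are $C^1$ diffeomorphisms near $0$, and each derivative $\partial_s^lX$ is continuous. By (A2) and Gronwall's inequality, $\phi\circ X$ has the sign of $y$. Differentiating $X_d=h(X')$ twice along $y=0$ gives $\partial_s^2X_d(0)=\partial_1^2h(0)\ne0$.

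Call an affine function $\ell$ *tangential* if $|\partial_i\ell|\le\theta|\partial_d\ell|$ for all $i<d$, and *oblique* otherwise. Choose $\theta>0$ small, and then restrict the coordinates to small boxes. We can arrange that no $\partial_i^2h$ vanishes and that, for some $c_0>0$, throughout the boxes,
$$
|\partial_s^2(\ell\circ X)|\ge c_0|\nabla\ell|\qquad\text{for tangential }\ell, \tag{4.5}
$$
$$
|\partial_{i(\ell)}(\ell\circ Y)|\ge c_0|\nabla\ell|\qquad\text{for oblique }\ell. \tag{4.6}
$$
Here $i(\ell)<d$ is an index maximizing $|\partial_i\ell|$. The first bound follows from $\partial_s^2X_d(0)\ne0$. The second holds once $|\nabla h|\le\theta/2$.

**Cells.** Fix a representation of $v$. A *$j$-cell* is a nonempty set obtained by prescribing which preactivations in the first $j$ hidden layers are positive. The only $0$-cell is $\mathbb R^d$. Replacing each ReLU in these layers by the identity or by zero turns the preactivations of layer $j+1$ into affine functions, which we call the *functions of the cell*. A $k$-cell has one such function, and it equals $v$ on the cell.

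For $1\le j\le k$, let $\Sigma_j$ be the set of points at which an oblique function of their $(j-1)$-cell vanishes. Let $\ell_x$ be the function of the $k$-cell containing $x$. With $B=\|u\|_\infty$, define
$$
\Pi(x)=\begin{cases}|\nabla\ell_x|,&\text{if }\ell_x\text{ is oblique and }|v(x)|\le B,\\0,&\text{otherwise.}\end{cases}
$$

**Parameters.** Let $m=(d+2)k+2$. For small $\lambda,\delta\in(0,1)$ and an integer $K\ge64m$, set
$$
N=Kn,\qquad\varepsilon=\delta\lambda^2N^{-k},\qquad\lambda_j=\lambda N^{-j},\qquad\varepsilon_j=\varepsilon N^{-j},
$$
and let $T=X([0,\lambda]^{d-1}\times[-\varepsilon,\varepsilon])$. Note that $n^k\varepsilon\le\delta$. Constants are independent of $v,n,K$, and dependence on $\lambda,\delta$ is shown by subscripts.

We first show that oblique functions play a small role in $T$.

**Lemma 4.2.** *We have $\mathcal H^{d-1}(\Sigma_j\cap T)\le Cn^j\varepsilon$ and $\int_T\Pi\le Cn^k\varepsilon$.*

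*Proof.* In the coordinates $Y$, the tube lies in $|y|\le C\varepsilon$. Fix $i<d$ and consider a coordinate curve $x_i\mapsto Y(x',y)$. Along it, an affine function is affine, strictly convex, or strictly concave. It therefore vanishes identically or has at most two zeros. By induction, the curve splits into at most $(4n+1)^j$ intervals or points, each contained in a $j$-cell.

An oblique function with $i(\ell)=i$ is strictly monotone on the curve. So the part of $\Sigma_j$ produced by such functions meets the curve in at most $n(4n+1)^{j-1}$ points. By (4.6), this part lies in finitely many graphs of uniformly bounded slope over the remaining coordinates. These coordinates range over a set of measure $O(\varepsilon)$. The area formula and summation over $i$ give the first bound.

Consider next an interval in a $k$-cell whose function $\ell$ is oblique with $i(\ell)=i$. By (4.6) and monotonicity, the integral of $\Pi\circ Y$ over it is at most $2B/c_0$. Sum over the intervals, integrate in the remaining coordinates, and sum over $i$. ∎

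Let $E_\zeta$ be the set of $s\in[0,\lambda]$ such that $X(s,\zeta,y')\in\bigcup_j\Sigma_j$ for some $|y'|\le\varepsilon$. It is measurable because each $\Sigma_j$ is a countable union of compact sets. A pair $(\zeta,y)\in[0,\lambda]^{d-2}\times(-\varepsilon,0)$ is *admissible* if the following hold.

- **(a)** $|E_\zeta|\le4^{-k-2}\lambda$.
- **(b)** The arc $X([0,\lambda],\zeta,y)$ meets $\Sigma_1$ in at most $N/64$ points.
- **(c)** For each oblique function $\ell$ of a $j$-cell with $1\le j<k$, and each integer $0\le l\le N^k$, the function $\ell\circ X(\cdot,\zeta,y+l\varepsilon_k)$ has fewer than $m$ zeros in every subinterval of $[0,\lambda]$ of length $\lambda_1$.

**Lemma 4.3.** *The inadmissible pairs lie in a set of relative measure at most $C_\lambda(\delta+K^{-1})+C_{\lambda,\delta}N^{-1}$.*

*Proof.* Project $\bigcup_j\Sigma_j\cap T$ onto the coordinates $(s,\zeta)$. Lemma 4.2 gives $\int|E_\zeta|\,d\zeta\le C\delta$. By the same lemma and the area formula, the integral over $(\zeta,y)$ of the number of points in (b) is at most $Cn\varepsilon$. Markov's inequality now handles (a) and (b).

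Since $n$ affine functions on $\mathbb R^d$ have $O(n^d)$ sign patterns, at most $Cn^{dk}$ functions occur in (c). If (c) fails for $\ell$ and $l$, the interpolation remainder formula gives $|\ell\circ X|\le C|\nabla\ell|\lambda_1^m$ on an $s$-interval of length $\lambda_1$. The part of $T$ where this inequality holds has volume $O(\lambda_1^m)$. The corresponding pairs therefore lie in a set of measure $O(\lambda_1^{m-1})$. Summing over $\ell,l$ and dividing by $\lambda^{d-2}\varepsilon$ gives at most $C_{\lambda,\delta}N^{dk+2k+1-m}=C_{\lambda,\delta}N^{-1}$. ∎

Fix an admissible pair $(\zeta,y)$. We suppress $\zeta$, and write $\Pi$ also for $\Pi\circ X$. Put
$$
V=v\circ X,\qquad W=\max\{-B,\min\{B,V\}\},\qquad q_S(y')=\int_S|\partial_sV(s,y')|\,ds.
$$

**Lemma 4.4.** *There are $\delta_0,C_1>0$, independent of $\lambda,K,\delta,n,v$, such that for $\delta\le\delta_0$,*
$$
\Big|\frac1\lambda\int_0^\lambda\big(W(s,y+\varepsilon)-W(s,y)\big)ds\Big|
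\le C_1\sum_{j=0}^kN^{-j}\sum_{l=0}^{N^j}q_{[0,\lambda]}(y+l\varepsilon_j)+\frac{C_1}\lambda\int_0^\lambda\!\!\int_{-\varepsilon}^{\varepsilon}\Pi.
$$

*Proof.* Divide $R_0=[0,\lambda]\times[y,y+\varepsilon]$ repeatedly into $N\times N$ congruent closed rectangles. A rectangle $R=S\times[y_-,y_+]$ of level $j$ has size $\lambda_j\times\varepsilon_j$. Let $\Delta(R)$ be the absolute difference between the means of $W$ on its top and bottom sides, and let $b(R)=q_S(y_-)+q_S(y_+)$. Any two weighted means of $W(\cdot,y')$ over $S$ differ by at most $q_S(y')$.

Call a rectangle of level $j<k$ *regular* if $|E\cap S|\le4^{j-k-2}|S|$ and $X$ maps $(S\setminus E)\times[y_-,y_+]$ into one $j$-cell. By (a), $R_0$ is regular.

*Step 1: markers.* Let $R$ be regular of level $j$. We attach points of $S$, called markers, to the functions of its cell.

The zeros of the oblique functions on the bottom side are markers that do not depend on the height. There are at most $N/64$ of them, by (b) if $j=0$ and by (c) if $j\ge1$.

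For a nonconstant tangential function $\ell$, choose the sign in $H=\pm\ell\circ X/(c_0|\nabla\ell|)$ so that $\partial_s^2H\ge1$. We also have $|\partial_yH|\le C$. The minimizers of $\sigma(H(\cdot,y'))$ on $S$ form a closed interval $Z(y')$, possibly a point. Its two endpoints are the markers of $\ell$ at height $y'$. By strict convexity, they include all zeros of $H(\cdot,y')$ in $S$. Strong convexity gives
$$
\sigma(H(s,y'))\ge\min_S\sigma(H(\cdot,y'))+\tfrac12\operatorname{dist}(s,Z(y'))^2,\qquad s\in S.
$$
Taking $s\in Z(y'')$ shows that $\operatorname{dist}(s,Z(y'))^2\le C|y'-y''|$, and the two heights can be interchanged. So each marker moves by at most $C|y'-y''|^{1/2}$. For small $\delta_0$ and any $a>0$,
$$
\text{a change of height of at most }\delta a^2\text{ moves each marker by at most }a. \tag{4.7}
$$
Altogether there are at most $2n+N/64\le N/32$ markers. They have the following property.

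**(∗)** If an interval $S'\subset S$ contains no marker at any height in $[y',y'']\subset[y_-,y_+]$, then $X$ maps $(S'\setminus E)\times[y',y'']$ into one $(j+1)$-cell.

Indeed, a nonconstant tangential function has no zero on $S'\times[y',y'']$. An oblique function has constant sign on $S'\times\{y_-\}$. For $s\in S'\setminus E$, it has no zero on $\{s\}\times[y_-,y_+]$, because such a zero would belong to $\Sigma_{j+1}$.

*Step 2: levels $j\le k-2$.* Here $\varepsilon_j\le\delta\lambda_{j+1}^2$. By (4.7), each marker visits at most four of the $N$ subintervals of $S$, so at most $N/8$ subintervals are visited. On at most $N/4$ subintervals, the density of $E$ exceeds $4^{j-k-1}$. By (∗), at least $N/2$ columns of $R$ consist entirely of regular rectangles of level $j+1$. Telescope along each such column and average over these columns. This gives
$$
\Delta(R)\le b(R)+\frac2N\sum_{R'}\Delta(R'), \tag{4.8}
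$$
where $R'$ runs over the regular rectangles of level $j+1$ in $R$.

*Step 3: weights at level $k-1$.* At this level a marker can cross many columns, so we use weights that move with the markers. Let $a=\lambda_k$ and translate $S$ to $[0,Na]$. Put $y_l=y_-+l\varepsilon_k$ for $0\le l\le N$, and note that $\varepsilon_k=\delta a^2$. Define
$$
E'=(E\cap S)+\{-a,0,a\},\qquad\varrho(s)=s-|E'\cap(-\infty,s]|.
$$
Let $\nu_l(s)$ count, with multiplicity, the markers $p$ at height $y_l$ with $p-2a\le s$. For $s\in\mathbb R$, set
$$
F_l(s)=\sup_{s'\le s}\big(\varrho(s')-4a\nu_l(s')\big).
$$
These functions have four properties.

1. For $s\le s''$, we have $0\le F_l(s'')-F_l(s)\le\varrho(s'')-\varrho(s)$, because $\varrho$ and $\nu_l$ are nondecreasing. Thus $0\le F_l'\le1$, and $F_l'=0$ a.e. on $E'$.
2. $F_l$ is constant on $[p-2a,p+2a]$ for each marker $p$ at height $y_l$. The expression in the supremum drops by at least $4a$ at the left endpoint and gains at most $4a$ on the interval.
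3. $s-Na/4\le F_l(s)\le s$, because $|E'|\le3Na/64$ and $4a\nu_l\le Na/8$.
4. $|F_{l+1}-F_l|\le a$. By (4.7), $\nu_{l+1}(s'-a)\le\nu_l(s')$, while $\varrho(s'-a)\ge\varrho(s')-a$. Hence $F_{l+1}\ge F_l-a$, and the argument is symmetric.

Let $\Phi_l$ be $4F_l/(Na)-1$ truncated to $[0,1]$. Then $\Phi_l'$ is a probability density supported in $[Na/4,3Na/4]$, and
$$
\Phi_l'\le\frac4{Na},\qquad|\Phi_{l+1}-\Phi_l|\le\frac4N. \tag{4.9}
$$

*Step 4: the estimate at level $k-1$.* For almost every $s$ with $\Phi_l'(s)>0$, the points $s$ and $s\pm a$ lie in $S\setminus E$, and $s$ is more than $2a$ away from all markers at height $y_l$. By (4.7) and (∗), the three vertical segments above these points, between heights $y_l$ and $y_{l+1}$, are mapped into one $k$-cell. Let $\ell$ be its function.

If $\ell$ is tangential, then (4.5) gives, for small $\delta_0$,
$$
\begin{aligned}
|W(s,y_{l+1})-W(s,y_l)|&\le C|\nabla\ell|\delta a^2\le c_0|\nabla\ell|a^2\\
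&\le|V(s+a,y_l)-2V(s,y_l)+V(s-a,y_l)|\le q_{[s-a,s+a]}(y_l).
\end{aligned}
$$
If $\ell$ is oblique, the same difference is at most $C\int_{y_l}^{y_{l+1}}\Pi(s,y')\,dy'$.

Put $A_l=\int_SW(s,y_l)\Phi_l'(s)\,ds$. Integration by parts yields
$$
A_{l+1}-A_l=\int_S\big(W(s,y_{l+1})-W(s,y_l)\big)\Phi_l'\,ds-\int_S\partial_sW(s,y_{l+1})(\Phi_{l+1}-\Phi_l)\,ds.
$$
By (4.9) and the preceding bounds,
$$
|A_{l+1}-A_l|\le\frac8Nq_S(y_l)+\frac4Nq_S(y_{l+1})+\frac C{|S|}\int_S\int_{y_l}^{y_{l+1}}\Pi.
$$
Sum over $l$, and compare $A_0$ and $A_N$ with the unweighted means. We obtain
$$
\Delta(R)\le b(R)+\frac{12}N\sum_{l=0}^Nq_S(y_l)+\frac C{\lambda_{k-1}}\iint_R\Pi. \tag{4.10}
$$

Finally, iterate (4.8) from $R_0$ and apply (4.10) at the last level. A rectangle of level $j$ receives weight at most $(2/N)^j$. In each row, the quantities $q_S$ add up to $q_{[0,\lambda]}$. Since $N^{k-1}\lambda_{k-1}=\lambda$, the assertion follows. ∎

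### 4.3. The order of convergence

**Theorem 4.5.** *Let $d\ge2$, and assume (A1) and (A2).*

*(i) If $L\ge3$ and $r>(2L+5)(d+1)$, then*
$$\inf_{v\in\mathcal M(L,n)}\|u-v\|_\beta\le Cn^{-(L-1)/2}.$$

*(ii) If $L\ge2$ and (A3) holds, then*
$$\inf_{v\in\mathcal M(L,n)}\|u-v\|_\beta\ge c\,n^{-(L-1)/2}.$$

*(iii) Under (3.1) and the hypotheses of (i), every LSNN approximation satisfies $\|u-u_N\|_\beta\le Cn^{-(L-1)/2}$. If (A3) also holds, then*
$$c\,n^{-(L-1)/2}\le\|u-u_N\|_\beta\le Cn^{-(L-1)/2}.$$

*The positive constants $c,C$ depend on $L$ and the problem, but not on $n$.*

*Proof.* For large $n$, part (i) is Lemma 4.1 with $\lfloor n/C\rfloor$ in place of $n$. For the remaining $n$, take $v=0$. Part (iii) follows from (i), (ii), and (3.2).

To prove (ii), let $\kappa=|u_2(x_0)-u_1(x_0)|>0$ and $U=u\circ X$. Choose $\lambda$ so small that
$$2(k+1)C_1\lambda\|u_\beta\|_\infty\le\kappa/4$$
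and that, for all $\varepsilon\le\lambda$, $\zeta\in[0,\lambda]^{d-2}$, and $y\in(-\varepsilon,0)$,
$$
\Big|\frac1\lambda\int_0^\lambda\big(U(s,\zeta,y+\varepsilon)-U(s,\zeta,y)\big)ds\Big|\ge\frac\kappa2.
$$
Next fix $K$ large. By Lemma 4.3, for each sufficiently small $\delta$ and all large $n$, the admissible pairs contain a set of measure $\lambda^{d-2}\varepsilon/2$. The threshold for $n$ does not depend on $v$.

Put
$$e(\zeta,y')=\int_0^\lambda\big(|U-V|+|\partial_s(U-V)|\big)(s,\zeta,y')\,ds.$$
We have $|U-W|\le|U-V|$ and, for $y'\ne0$, $q_{[0,\lambda]}(y')\le e(\zeta,y')+\lambda\|u_\beta\|_\infty$. Also, $\sum_{j=0}^kN^{-j}(N^j+1)\le2(k+1)$. Lemma 4.4 therefore implies, for almost every admissible pair,
$$
\frac\kappa4\le C_\lambda\sum_{j=0}^kN^{-j}\sum_{l=0}^{N^j}e(\zeta,y+l\varepsilon_j)+C_\lambda\int_0^\lambda\!\!\int_{-\varepsilon}^{\varepsilon}\Pi.
$$
Integrate over these pairs. All heights $y+l\varepsilon_j$ lie in $(-\varepsilon,\varepsilon)$, and $|T|\le C\varepsilon$. The Cauchy–Schwarz inequality and Lemma 4.2 give
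$$
\varepsilon\le C_\lambda\int_T\big(|u-v|+|(u-v)_\beta|\big)+C_\lambda\varepsilon\int_T\Pi
\le C_\lambda\sqrt\varepsilon\,\|u-v\|_\beta+C_\lambda\delta\varepsilon.
$$
Fix $\delta$ small enough to absorb the last term. Since $\varepsilon=\delta\lambda^2(Kn)^{-k}$, we obtain $\|u-v\|_\beta\ge c\,n^{-k/2}$ for all large $n$. The classes $\mathcal M(L,n)$ are nested, so decreasing $c$ covers every $n$. ∎

**Remark 4.6.** Part (i) asks for more smoothness than [3], and we do not claim that its condition on $r$ is optimal. A weaker bound holds for rougher data. Let $\phi,u_1,u_2$ be Lipschitz, with (A2) and $|\Omega\cap\{|\phi|\le t\}|\le Ct$. Suppose that $\tilde\phi,\tilde u_1,\tilde J\in\mathcal M(L-1,n)$ approximate $\phi,u_1,J$ within $\varepsilon\le1$ in $W^{1,\infty}$. Then
$$v=\tilde u_1+\sigma(\tilde\phi/\varepsilon+\tilde J)-\sigma(\tilde\phi/\varepsilon)\in\mathcal M(L,3n+4)$$
satisfies $\|u-v\|_\beta\le C\sqrt\varepsilon$. Indeed, the error and its derivative along $\beta$ are bounded where $|\phi|\le C\varepsilon$, and are $O(\varepsilon)$ elsewhere. Combined with Lemma 2.1, this construction gives only $n^{-(L-2)/2}$.

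**Remark 4.7.** Curvature cannot be omitted in (ii). Suppose that $\phi$ is affine, $J$ is constant, and $u_1$ is smooth. Approximate $u_1$ by Lemma 2.1 with $j=L-1$, and add $\sigma(\phi/\varepsilon+J)-\sigma(\phi/\varepsilon)$ with $\varepsilon$ sufficiently small. The error is then $O(n^{-(L-1)})$.

**Remark 4.8.** Like (1.2), Theorem 4.5 concerns the exact least-squares functional. It does not estimate errors from quadrature, finite differences, or training. For $L=2$, it gives only a lower bound.

## 5. Test problems

Four of the experiments in [3] have a jump across a curved interface. In each of them, $u_1$ and $u_2$ are polynomials with a nonzero difference, and $\beta\cdot\nabla\phi=0$.

| Section of [3] | $\beta$ | $\phi$ | $\beta^T\nabla^2\phi\,\beta$ |
|---|---|---|---|
| 5.1.3 | $(1,2x)$ | $y-x^2-1/8$ | $-2$ |
| 5.1.4 | $(-y,x)$ | $x^2+y^2-4/9$ | $2\beta\cdot\beta$ |
| 5.2.2 | $(-y,x,0)$ | $x^2+y^2-0.7^2$ | $2\beta\cdot\beta$ |
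| 5.2.3 | $(-y-z,x,x)$ | $x^2+y^2+z^2-0.7^2$ | $2\beta\cdot\beta$ |

Thus (A1)–(A3) hold for every $r$. In all four problems, the best graph-norm error with three layers has exact order $n^{-1}$, while with two layers it is at least $c\,n^{-1/2}$. This proves, in terms of neurons, the advantage of three layers observed numerically in [3]. Each further layer improves the order by exactly a factor $n^{-1/2}$.
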